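\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=3.3cm]{geometry}
\usepackage[title]{appendix}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\mathrm{tr}}
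\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\freq}[1]{\mathsf{freq}(#1)}

\title{Entropy accumulation for concurrent sessions with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy accumulation theorem bounds the smooth min-entropy produced by a sequence of $n$ rounds by a sum of single-round von Neumann entropies. We show that the rounds need not form a sequence. Each round may be an interactive session on finite-dimensional systems. An adversary may interleave the sessions arbitrarily, and may even connect them by a process that has no definite causal order. The sessions may also share a quantum memory, provided that each of them writes to it only in its last step and that the memory does not signal to the adversary. The entropy rate is then the rate of one session attacked in isolation, and the error term is no larger than in the original theorem. A special case is an entropy accumulation theorem with both a secret memory and marginal constraints, which the generalised and the marginal-constrained theorems provide only separately. An example shows that the restriction on when the memory is written cannot be dropped.
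\end{abstract}

\section{Introduction}

The amount of secret randomness that can be extracted from data $A_1^n=A_1\cdots A_n$ is determined by the smooth min-entropy $H_{\min}^\eps(A_1^n|E)$, where $E$ is the side information of an adversary, Eve. If the data come from independent and identical repetitions of an experiment, the Asymptotic Equipartition Property~\cite{TCR09} reduces this quantity to the von Neumann entropy of one repetition. The \emph{entropy accumulation theorem (EAT)} of Dupuis, Fawzi and Renner~\cite{DFR20} achieves the same reduction without independence. It requires that the $A_i$ be generated one after the other, by channels that pass on a memory register, and that the side information obey a Markov condition.

This model has since been enlarged in two directions. In the \emph{generalised EAT} of Metger, Fawzi, Sutter and Renner~\cite{MFSR24}, Eve may update her side information in every round, as long as the memory does not signal to her. Each round must still be completed before the next one starts. For prepare-and-measure key distribution, this limits the number of signals that Eve may hold at a time~\cite{MR23}. The \emph{marginal-constrained EAT} of Arqand and Tan~\cite{AT25} removes that limit (see also~\cite{HB,FKRV25}), but it has no secret memory. As noted in~\cite{AT25}, neither theorem contains the other. Recent variants of the second one treat correlations in sources and detectors, with detector memory of finite duration~\cite{TA26}. A survey of the known chain rules is given in~\cite{WBF26}.

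In this work we remove the sequential structure and keep the memory. We describe a round as a \emph{session}, that is, a procedure which exchanges any finite number of quantum messages with its surroundings. In its last step, session $i$ produces its output $A_i$ and writes a register $S_i$ to the memory. Everything outside the sessions, including Eve and the memory, is called the \emph{network}. We assume that the network is completely positive and yields normalised probabilities, and that what is written to the memory has no effect on Eve's state. We then prove that
\begin{align}\label{eq_informal}
  H_{\min}^\eps(A_1^n|E)_\rho \geqslant \sum_{i=1}^n \inf_{\nu\in\Sigma_i} H(A_i|E)_\nu - O(\sqrt n)\ ,
\end{align}
where $\Sigma_i$ is the set of states that an adversary can produce by interacting with session $i$ alone. As in~\cite{DFR20}, the full statement (Theorem~\ref{thm_main}) allows the infimum to be restricted by observed statistics, and it has a counterpart for the smooth max-entropy.

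As an illustration, let Alice send known quantum states to Bob, who measures them with an uncharacterised device. A session has two steps: the emission of a signal, and its detection. Eve may collect all $n$ signals and process them jointly before Bob receives anything. Bob's device may remember all its earlier settings and outcomes. The first possibility is outside the model of~\cite{MFSR24} and the second is outside that of~\cite{AT25}. If the device is isolated from Eve, and the announcements made during the run do not depend on its outcomes, then~\eqref{eq_informal} shows that the two together do not lower the entropy rate. The same holds if a round consists of several passes through the quantum channel, with the device used at the end.

The earlier theorems are proved by applying a chain rule to the last round, then to the one before it, and so on. Interleaved sessions have no last round, because every session may both influence and be influenced by every other. Our proof therefore treats all sessions at once. We first express the worst-case R\'enyi entropy of a session through one positive operator $G_i$ on the systems that the session withholds from Eve (Theorem~\ref{thm_var}). We then insert complex powers of these operators into all sessions simultaneously. On one boundary of a strip in the complex plane, the resulting vector is controlled by the normalisation of the network. On the other, it is controlled by the secrecy of the memory. Two applications of the three-lines theorem give the bound.

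Several ingredients come from earlier work. Complex interpolation was applied to sandwiched R\'enyi entropies by Beigi~\cite{Beigi13}, to their chain rules by Dupuis~\cite{Dup15}, and to additivity questions in cryptography in~\cite{FKRV25}. The fixed-point equation in Section~\ref{sec_var} is of the kind found by Hayashi and Tomamichel~\cite{HT16}. Product bounds obtained from the positivity of dual solutions are familiar from interactive proofs~\cite{GW07,MW12}, and they underlie the results of~\cite{FFF24} on which~\cite{AT25} is based. Our treatment of statistics by exponential weights follows~\cite{ZFK20,HB,AHT25}. For the different task of channel discrimination, processes without definite causal order have recently been analysed in~\cite{ZW26,HW26}.

\paragraph{Paper organisation:} Section~\ref{sec_prelim} defines the model and the entropies. Section~\ref{sec_var} contains the variational formula that supplies the operators $G_i$. The main theorem is stated and proved in Section~\ref{sec_acc}, applications follow in Section~\ref{sec_app}, and Section~\ref{sec_concl} concludes.

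\section{Preliminaries}\label{sec_prelim}

\subsection{Notation}

All systems are finite-dimensional, $\log$ is to base~$2$, and $\|\cdot\|_p$ is the Schatten (quasi-)norm. Identity operators and identity channels are often omitted. For a vector $\psi$, we write $\psi_{AE}$ for the marginal of $\proj{\psi}$ on $AE$.

Let $\nu_{AEX}=\sum_x \nu_{AE,x}\otimes\proj{x}$ be classical on a register $X$ with finite alphabet $\cX$. For a \emph{weight} $w:\cX\to(0,\infty)$ we put
\begin{align*}
  \nu^w_{AE}=\sum_{x} w(x)\,\nu_{AE,x}\ ,
\end{align*}
and we also regard $w$ as a diagonal operator on $X$. An event is a set $\Omega\subseteq\cX^n$. Its probability in a state $\rho$ is $\rho[\Omega]$, and $\rho_{|\Omega}$ is the normalised state conditioned on it. The empirical distribution of $x_1^n$ is $\freq{x_1^n}$. For an affine function $f$ on the distributions on $\cX$, we write $f(x)$ for its value on the point mass at $x$.

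\subsection{Background on sessions and networks}

We use the formalism of quantum strategies, or combs~\cite{GW07,CDP09}. The Choi operator of a channel $\cM$ is $J(\cM)=\sum_{j,k}\ket{j}\bra{k}\otimes\cM(\ket{j}\bra{k})$.

\begin{definition}
A \emph{session} is a finite sequence of channels, called steps, which share an internal register. Step $j$ receives a message $I^j$ and sends a message $O^j$. The last step also produces a register $S$, which it writes to the memory, and private outputs $A$, $B$ and $X$, where $X$ is classical. We identify the session with the resulting channel $\cM$ from $I=I^1I^2\cdots$ to $OSABX$, where $O=O^1O^2\cdots$. A \emph{bare session} is one without private outputs.
\end{definition}

Any of these systems may be trivial. Whatever a session reads from the memory is part of its incoming messages. The output $B$ is needed only for the statement about the max-entropy. We now fix $n$ sessions $\cM_1,\dots,\cM_n$, which may differ from each other. The symbol $\cN_i$ always denotes a bare session with the same message systems and the same register $S_i$ as $\cM_i$.

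\begin{definition}
A \emph{network} is a completely positive map $\cW$ from $\bigotimes_i I_iO_iS_i$ to a system $E$ such that $\tr\,\cW\bigl(\bigotimes_i J(\cN_i)\bigr)=1$ for all bare sessions $\cN_1,\dots,\cN_n$. The state it generates is
\begin{align}\label{eq_rho}
  \rho_{A_1^nB_1^nX_1^nE}=\cW\bigl(J(\cM_1)\otimes\dots\otimes J(\cM_n)\bigr)\ .
\end{align}
\end{definition}

Every quantum circuit that calls each step once, respecting the order of the steps within each session, is a network~\cite{CDP09}. So are the quantum switch~\cite{CDPV13} and, more generally, all process matrices~\cite{OCB12,HO21}, which need not be compatible with any order of the sessions.

\begin{definition}\label{def_secret}
The memory is \emph{secret} if $\cW\bigl(\bigotimes_i J(\cN_i)\bigr)=\rho_E$ for all bare sessions satisfying $\tr_{S_i}\circ\cN_i=\tr_{S_iA_iB_iX_i}\circ\cM_i$ for every $i$.
\end{definition}

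In words, Eve's state does not change if the sessions handle their messages as before but write something else to the memory. This holds automatically if all $S_i$ are trivial. Lemma~\ref{lem_secret} shows that it follows from the non-signalling condition of~\cite{MFSR24}.

A \emph{stand-alone attack} on a session is an ordinary interactive party that supplies all incoming messages, receives all outgoing messages, and ends with a system $E$ of arbitrary finite dimension. It does not receive $S$. It acts on Choi operators as a completely positive map $\cA$ from $IO$ to $E$. By keeping all its environments it can be \emph{purified}, after which $\cA$ has a single Kraus operator. We let $\Sigma_i$ be the set of states $\nu_{A_iB_iX_iE}$ produced by stand-alone attacks on $\cM_i$.

The functionals $\tr\circ\cA$ form a compact convex set, and they satisfy the following duality.

\begin{lemma}[{Gutoski and Watrous~\cite[Theorems 6 and 9]{GW07}}]\label{lem_GW}
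Let $J\geqslant0$ be an operator on $IOS$ with $\tr\,\cA(\tr_S J)\leqslant m$ for all stand-alone attacks $\cA$. Then $J\leqslant m\,J(\cN)$ for some bare session $\cN$.
\end{lemma}

The statement in~\cite{GW07} concerns an outcome of a measuring strategy. A small multiple of any $J\geqslant 0$ is such an outcome, because the session that outputs maximally mixed states has a Choi operator proportional to the identity.

\subsection{Entropic quantities}

The smooth entropies $H_{\min}^\eps$ and $H_{\max}^\eps$ are defined with the purified distance, as in~\cite{DFR20}. For $\rho_{AE}\geqslant0$ and $0<|s|<1$, let
\begin{align*}
 N_s(A|E)_\rho=\begin{cases}
   \inf_\sigma \bigl\|\sigma_E^{-s/2}\rho_{AE}\,\sigma_E^{-s/2}\bigr\|_{\frac1{1-s}} & \text{if } s>0\\[3pt]
   \sup_\sigma \bigl\|\sigma_E^{-s/2}\rho_{AE}\,\sigma_E^{-s/2}\bigr\|_{\frac1{1-s}} & \text{if } s<0\ ,
 \end{cases}
\end{align*}
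where $\sigma$ ranges over states of full rank. This quantity is monotone in $\rho$ and homogeneous of degree one. For a normalised state, it is related to the optimised sandwiched R\'enyi entropy by
\begin{align*}
  \log N_s(A|E)_\rho=-s\,H^\uparrow_{\frac1{1-s}}(A|E)_\rho\ .
\end{align*}
Taking $\sigma=\rho_E$ instead of optimising gives the entropy $H_\alpha(A|E)_\rho\leqslant H^\uparrow_\alpha(A|E)_\rho$.

For any vector $\psi$ on $ACE$, the duality relation of~\cite{MDSFT13,Beigi13} reads
\begin{align}\label{eq_dual}
  N_s(A|E)_\psi=N_{-s}(A|C)_\psi\ .
\end{align}
For unit vectors we also have $H_{\max}^\eps(A|C)=-H_{\min}^\eps(A|E)$; see~\cite{Tom16}. Finally, for $\alpha\in(1,2]$ and $\eps\in(0,1)$, Lemma~B.10 of~\cite{DFR20} gives
\begin{align}\label{eq_smooth}
  H_{\min}^\eps(A|E)_\rho>H^\uparrow_\alpha(A|E)_\rho-\frac{\log(2/\eps^2)}{\alpha-1}\ .
\end{align}

Fix a state $\sigma_E$, and let $\psi$ be a vector in $A\otimes\mathrm{supp}(\sigma)\otimes F$, where $F$ comprises all other systems. Write $\mathrm{op}(\psi)$ for $\psi$ viewed as a matrix from $F$ to $AE$. For $s\in[-1,1]$, define
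\begin{align*}
  \|\psi\|_{(s)}=\bigl\|\sigma^{-s/2}\,\mathrm{op}(\psi)\bigr\|_{\frac{2}{1-s}}\ ,\qquad\text{so that}\qquad
  \|\psi\|_{(s)}^2=\bigl\|\sigma^{-s/2}\psi_{AE}\,\sigma^{-s/2}\bigr\|_{\frac1{1-s}}\ .
\end{align*}
Then $\|\psi\|_{(0)}=\|\psi\|$, and $\|\psi\|_{(1)}^2\leqslant m$ if and only if $\psi_{AE}\leqslant m\,\id_A\otimes\sigma$. For $0<s<1$ we have $N_s(A|E)_\psi\leqslant\|\psi\|_{(s)}^2$. If $\sigma$ is singular, this is seen by giving its kernel a weight that tends to zero.

\begin{lemma}\label{lem_interp}
Let $z\mapsto\psi(z)$ be an entire function with values in $A\otimes\mathrm{supp}(\sigma)\otimes F$ that is bounded on the strip $0\leqslant\mathrm{Re}\,z\leqslant1$. For $s\in[-1,1]$ and $r\in(0,1)$,
\begin{align*}
  \|\psi(r)\|_{(rs)}\leqslant\Bigl(\sup_{t\in\mathbb R}\|\psi(\ii t)\|\Bigr)^{1-r}\Bigl(\sup_{t\in\mathbb R}\|\psi(1+\ii t)\|_{(s)}\Bigr)^{r}\ .
\end{align*}
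\end{lemma}

\begin{proof}
Let $M(z)=\sigma^{-zs/2}\,\mathrm{op}(\psi(z))$. The three-lines theorem for Schatten norms~\cite[Theorem~2]{Beigi13} states that $\|M(r)\|_{p}\leqslant\sup_t\|M(\ii t)\|_{p_0}^{1-r}\sup_t\|M(1+\ii t)\|_{p_1}^r$ if $p_0,p_1\in[1,\infty]$ and $\frac1p=\frac{1-r}{p_0}+\frac r{p_1}$. Take $p_0=2$ and $p_1=\frac2{1-s}$, and note that imaginary powers of $\sigma$ are unitary on its support.
\end{proof}

All functions to which we apply this lemma are built from complex powers of positive definite matrices, so they are entire and bounded on the strip.

\section{A variational formula for R\'enyi entropies}\label{sec_var}

The aim of this section is to replace the worst-case entropy over a convex set of states by the expectation value of a single operator. Fix $\theta\in(0,1)$. For a full-rank state $\eta$ on $AC$, define
\begin{align*}
  G_\eta=\eta_C^{\theta/2}\,\eta^{-\theta}\,\eta_C^{\theta/2}\qquad\text{and}\qquad K_\eta(z)=\eta_C^{-z/2}\,\eta^{z/2}\ .
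\end{align*}
Clearly $G_{\eta\otimes\eta'}=G_\eta\otimes G_{\eta'}$. For real $t$, the operator $K_\eta(\ii t)$ is unitary, and
\begin{align}\label{eq_K}
  K_\eta(\theta)K_\eta(\theta)^\dagger=G_\eta^{-1}\ ,\qquad \tr_A\bigl(K_\eta(1+\ii t)K_\eta(1+\ii t)^\dagger\bigr)=\id_C\ .
\end{align}
The second identity is useful for the following reason.

\begin{lemma}\label{lem_T}
Let $T$ be an operator on $AC$ with $\tr_A(TT^\dagger)\leqslant\id_C$, and let $\ket\Gamma=\sum_a\ket a_A\ket a_{A'}$. There is a contraction $\hat T$ from $A'\tilde AC$ to $C$, where $\tilde A$ is a copy of $A$, such that
$T\ket v=(\id_A\otimes\hat T)(\ket\Gamma_{AA'}\otimes\ket v_{\tilde AC})$ for all vectors $v$.
\end{lemma}

\begin{proof}
Put $\hat T(\ket a\otimes\ket v)=\bra a_AT\ket v$. The identity is immediate, and $\hat T\hat T^\dagger=\tr_A(TT^\dagger)$.
\end{proof}

\begin{theorem}\label{thm_var}
Let $\theta\in(0,1)$.
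\begin{enumerate}[(i)]
\item For every vector $\psi$ on $ACEF$ and every full-rank state $\eta_{AC}$, we have $N_\theta(A|E)_\psi\leqslant\bra\psi G_\eta\ket\psi$. In particular, $N_{-\theta}(A|C)_\nu\leqslant\tr(\nu G_\eta)$ for all $\nu_{AC}\geqslant0$.
\item For every nonempty compact convex set $\cS$ of positive semidefinite operators on $AC$,
\begin{align}\label{eq_var}
  \inf_\eta\,\max_{\nu\in\cS}\ \tr(\nu G_\eta)=\max_{\nu\in\cS}N_{-\theta}(A|C)_\nu\ .
\end{align}
If all elements of $\cS$ are block diagonal with respect to an orthogonal decomposition of $C$, the infimum may be restricted to block diagonal $\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We may assume $\psi\neq0$. Let $\phi=K_\eta(\theta)^{-1}\psi$ and $m=\|\phi\|^2$. By~\eqref{eq_K}, $m=\bra\psi G_\eta\ket\psi$. Put $\sigma=\phi_E/m$ and $\psi(z)=K_\eta(z)\phi$, so that $\|\psi(\ii t)\|^2=m$. By Lemma~\ref{lem_T}, $\psi(1+\ii t)$ is obtained from $\ket\Gamma\otimes\phi$ by a contraction that acts outside $AE$. Its marginal on $AE$ is therefore at most $\id_A\otimes\phi_E$, which means $\|\psi(1+\ii t)\|_{(1)}^2\leqslant m$. Lemma~\ref{lem_interp} gives $\|\psi\|_{(\theta)}^2\leqslant m$. The second statement follows from~\eqref{eq_dual} with $F$ trivial.

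(ii) By (i), it suffices to prove ``$\leqslant$''. Let $\beta=\frac1{1+\theta}$ and $\delta>0$. Choose $(\nu,\sigma)$ to maximise
\begin{align*}
  Q(\nu,\sigma)=\tr\bigl(\sigma^{\theta/2}\nu\,\sigma^{\theta/2}\bigr)^\beta=\tr\bigl(\nu^{1/2}\sigma^\theta\nu^{1/2}\bigr)^\beta
\end{align*}
over $\nu\in\cS+\delta\,\id$ and all states $\sigma$ on $C$, and call the maximum $Q$. In the block diagonal case we maximise over block diagonal $\sigma$ only. All operators constructed below are then block diagonal as well.

We first show that $\sigma$ has full rank. Otherwise, let $\Pi$ be the projector onto its kernel, of rank $k$, and put $\sigma_t=(1-t)\sigma+t\Pi/k$. For small $t>0$, the operator $\nu^{1/2}\sigma_t^\theta\nu^{1/2}$ is bounded below both by the singular operator $(1-t)^\theta\nu^{1/2}\sigma^\theta\nu^{1/2}$ and by $\delta(t/k)^\theta\,\id$. Using the second bound for the smallest eigenvalue and the first for the others, we get
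\begin{align*}
  Q(\nu,\sigma_t)\geqslant(1-t)^{\theta\beta}Q+\delta^\beta(t/k)^{\theta\beta}\ .
\end{align*}
As $\theta\beta<1$, this exceeds $Q$ for small $t$, a contradiction.

Now define the full-rank state $\eta=(\sigma^{\theta/2}\nu\sigma^{\theta/2})^\beta/Q$. Regard $Q(\nu,\sigma)$ as a function of $Y=\sigma^\theta$, subject to $\tr\,Y^{1/\theta}=1$. Its gradient is
\begin{align*}
  \beta\,\tr_A\bigl(\nu^{1/2}(\nu^{1/2}Y\nu^{1/2})^{\beta-1}\nu^{1/2}\bigr)=\beta Q\,Y^{-1/2}\eta_CY^{-1/2}\ ,
\end{align*}
where we used $M(M^\dagger M)^{\beta-1}M^\dagger=(MM^\dagger)^\beta$ with $M=Y^{1/2}\nu^{1/2}$. At the maximum, this is proportional to the gradient $\frac1\theta Y^{1/\theta-1}$ of the constraint. Hence $\eta_C$ is proportional to $\sigma$, and so $\eta_C=\sigma$.

Since $(\beta-1)/\beta=-\theta$, the gradient with respect to $\nu$ is
\begin{align*}
  \beta\,\sigma^{\theta/2}\bigl(\sigma^{\theta/2}\nu\sigma^{\theta/2}\bigr)^{\beta-1}\sigma^{\theta/2}=\beta Q^{-\theta}G_\eta\ .
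\end{align*}
Because $\cS$ is convex and $\nu$ is a maximiser, every $\nu'\in\cS$ satisfies
\begin{align*}
  \tr(\nu'G_\eta)\leqslant\tr\bigl((\nu'+\delta\,\id)G_\eta\bigr)\leqslant\tr(\nu G_\eta)=\tr\bigl((Q\eta)^{1+\theta}\eta^{-\theta}\bigr)=Q^{1/\beta}\leqslant N_{-\theta}(A|C)_\nu\ .
\end{align*}
The function $N_{-\theta}(A|C)$ is the maximum of a jointly continuous function over all states $\sigma$, so it is uniformly continuous on bounded sets. Letting $\delta\to0$ proves~\eqref{eq_var}.
\end{proof}

\section{Entropy accumulation}\label{sec_acc}

Throughout this section, $\cM_1,\dots,\cM_n$ are sessions whose registers $X_i$ have a common alphabet $\cX$, $\cW$ is a network, and $\rho$ is the state~\eqref{eq_rho}.

\begin{definition}
An affine function $f$ on the distributions on $\cX$ is a \emph{min-tradeoff function} if $f(\nu_{X_i})\leqslant H(A_i|E)_\nu$ for all $i$ and all $\nu\in\Sigma_i$. It is a \emph{max-tradeoff function} if $f(\nu_{X_i})\geqslant H(A_i|B_i)_\nu$ for all $i$ and all $\nu\in\Sigma_i$.
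\end{definition}

\begin{theorem}\label{thm_main}
Let $f$ be affine, $h\in\mathbb R$ and $\eps\in(0,1)$, and let $\Omega\subseteq\cX^n$ satisfy $\rho[\Omega]>0$. Put $d=\max_i\dim A_i$, $\Delta=\max_xf(x)-\min_xf(x)$ and
\begin{align*}
  c=\bigl(2\log(1+2d)+\Delta\bigr)\sqrt{1-2\log(\eps\rho[\Omega])}\ .
\end{align*}
If the memory is secret, $f$ is a min-tradeoff function, and $f(\freq{x_1^n})\geqslant h$ for all $x_1^n\in\Omega$, then
\begin{align}\label{eq_min}
  H_{\min}^\eps(A_1^n|E)_{\rho_{|\Omega}}>nh-c\sqrt n\ .
\end{align}
If $f$ is a max-tradeoff function and $f(\freq{x_1^n})\leqslant h$ for all $x_1^n\in\Omega$, then, for any network,
\begin{align}\label{eq_max}
  H_{\max}^\eps(A_1^n|B_1^n)_{\rho_{|\Omega}}<nh+c\sqrt n\ .
\end{align}
\end{theorem}

We make three comments. First, $c$ does not depend on the number of steps in a session or on the dimensions of the messages and the memory. Since $\Delta\leqslant2\|\nabla f\|_\infty$, it is at most the constant of~\cite[Theorem~4.4]{DFR20}, and Appendix~\ref{app_markov} shows that both halves of that theorem follow from Theorem~\ref{thm_main}. We do not need $X_i$ to be recoverable from $A_i$ and the side information.

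Second, the rate in~\eqref{eq_min} is optimal. For identical sessions, let $r(q)$ be the least value of $H(A|E)_\nu$ over stand-alone attacks with $\nu_X=q$. For a purified attack, $H(A|E)=-H(A|C)$, where $C$ purifies $AE$. This is a continuous convex function on the compact convex set of marginals $\nu_{AC}$. Hence $r$ is closed and convex, and it is the supremum of the min-tradeoff functions. On the other hand, $n$ independent copies of an optimal attack form a network with secret memory. They produce statistics close to $q$ and smooth min-entropy $nr(q)+o(n)$~\cite{TCR09,Tom16}.

Third, \eqref{eq_informal} follows by taking $X_i$ to be the constant $i$ and $f(i)=\inf_{\nu\in\Sigma_i}H(A_i|E)_\nu$.

We derive the theorem from a statement about R\'enyi entropies. Given weights $w_1,\dots,w_n$, we write $\rho^w$ for the operator defined by the weight $w(x_1^n)=\prod_iw_i(x_i)$.

\begin{proposition}\label{prop_renyi}
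Let $\theta\in(0,1)$ and $\tau=\frac\theta{1+\theta}$. All suprema below range over $\nu\in\Sigma_i$.
\begin{enumerate}[(a)]
\item If the memory is secret and $w_i\leqslant1$ for all $i$, then
\[ N_\tau(A_1^n|E)_{\rho^w}^{1+\theta}\leqslant\prod_i\sup_\nu N_\theta(A_i|E)_{\nu^{w_i}}\ . \]
\item If the memory is secret, then
\[ N_\tau(A_1^n|E)_{\rho^w}^{1+\theta}\leqslant\prod_i\sup_\nu\sum_xw_i(x)^{1+\theta}N_\theta(A_i|E)_{\nu_{A_iE,x}}\ . \]
\item If all $S_i$ are trivial, then $N_\theta(A_1^n|E)_{\rho^w}\leqslant\prod_i\sup_\nu N_\theta(A_i|E)_{\nu^{w_i}}$.
\item For any network, $N_{-\theta}(A_1^n|B_1^n)_{\rho^w}\leqslant\prod_i\sup_\nu N_{-\theta}(A_i|B_i)_{\nu^{w_i}}$.
\end{enumerate}
Parts (a) and (b) remain true if the infimum on the left is replaced by the choice $\sigma=\rho_E$.
\end{proposition}

Only (a) and (d) are needed for Theorem~\ref{thm_main}. Part (b) has the weighted form on which the finite-size analysis of~\cite{AHT25} is based, and (c) is an exact additivity statement.

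\begin{proof}
We begin by purifying everything. Dilate each step of $\cM_i$ to an isometry, and let the session keep all environments in a register $F_i$. Then $J(\cM_i)=\tr_{F_i}\proj{v_i}$ for a vector $v_i$ on $I_iO_iA_iC_i$, where $C_i=S_iB_iX_iF_i$. Let $\cS_i$ be the compact convex set of marginals $\nu_{A_iC_i}$ that stand-alone attacks produce from the dilated session. Every element of $\cS_i$ arises from a purified attack, for which the state on $A_iC_iE$ is pure. For $Z\geqslant0$ on $A_iC_i$, put
\begin{align*}
  m_i(Z)=\max_{\nu\in\cS_i}\tr(\nu Z)\ .
\end{align*}
Write $\cW(\cdot)=\tr_{F_0}(W\cdot W^\dagger)$. For a tuple $T=(T_1,\dots,T_n)$ of operators $T_i$ on $A_iC_i$, define
\begin{align*}
  \Psi(T)=W\bigl(T_1\ket{v_1}\otimes\dots\otimes T_n\ket{v_n}\bigr)\ .
\end{align*}
Note that $T_i$ acts on $S_i$ \emph{before} this register enters the network. For $T_i=w_i^{1/2}$, the marginal of $\Psi(T)$ on $A_1^nB_1^nE$ is $\rho^w$. The norms $\|\cdot\|_{(s)}$ will refer to the systems $A_1^n$ and $E$ and to $\sigma=\rho_E$. The two assumptions on the network enter through the following estimates.

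\begin{claim}\label{claim_ends}
For any network and any $T$,
\begin{align}\label{eq_end0}
  \|\Psi(T)\|^2\leqslant\prod_im_i(T_i^\dagger T_i)\ .
\end{align}
If the memory is secret and $\tr_{A_i}(T_iT_i^\dagger)\leqslant\id_{C_i}$ for all $i$, then
\begin{align}\label{eq_end1}
  \Psi(T)_{A_1^nE}\leqslant\id_{A_1^n}\otimes\rho_E\ .
\end{align}
\end{claim}

To prove~\eqref{eq_end0}, let $J_i$ be the marginal of $T_i\ket{v_i}$ on $I_iO_iS_i$. If a stand-alone attack $\cA$ produces $\nu\in\cS_i$, then $\tr\,\cA(\tr_{S_i}J_i)=\tr(\nu\,T_i^\dagger T_i)$. By Lemma~\ref{lem_GW}, $J_i\leqslant m_i(T_i^\dagger T_i)\,J(\cN_i)$ for some bare session $\cN_i$. These inequalities between positive operators can be tensored. Since $\|\Psi(T)\|^2=\tr\,\cW(\bigotimes_iJ_i)$, the positivity and normalisation of $\cW$ give~\eqref{eq_end0}.

To prove~\eqref{eq_end1}, take the contractions $\hat T_i$ of Lemma~\ref{lem_T}. The map $\tr_{B_iX_iF_i}(\hat T_i\cdot\hat T_i^\dagger)$ from $A_i'\tilde A_iC_i$ to $S_i$ is completely positive and trace non-increasing. We add a completely positive map to it to obtain a channel $\cL_i$. Define a linear map $\Phi$ from $A_1'\cdots A_n'$ to $E$ by
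\begin{align*}
  \Phi(\xi_1\otimes\dots\otimes\xi_n)=\cW\Bigl(\bigotimes_i\cL_i\bigl(\xi_i\otimes\proj{v_i}\bigr)\Bigr)\ ,
\end{align*}
where the output $A_i$ of the session is relabelled $\tilde A_i$. By Lemma~\ref{lem_T} and complete positivity,
\begin{align*}
  \Psi(T)_{A_1^nE}\leqslant\Phi\Bigl(\bigotimes_i\proj\Gamma_{A_iA_i'}\Bigr)\ .
\end{align*}
If $\xi_i$ is a state, then $\cL_i(\xi_i\otimes\proj{v_i})$ is the Choi operator of a bare session. This session runs the dilation of $\cM_i$ and, at the end of its last step, prepares $\xi_i$ and applies $\cL_i$. Its marginal on $I_iO_i$ is that of $\cM_i$. As the memory is secret, $\Phi$ maps every product state to $\rho_E$. Product states span all operators, so $\Phi(\cdot)=\tr(\cdot)\rho_E$. This proves~\eqref{eq_end1} and completes the proof of the claim.

By rescaling, \eqref{eq_end1} also shows that every vector $\Psi(T)$ is supported on $\mathrm{supp}(\rho_E)$ when the memory is secret. We can therefore interpolate between the two estimates.

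\begin{claim}\label{claim_two}
Suppose that the memory is secret, and let $r=\frac1{1+\theta}$. For each $i$, let $\eta_i$ be a full-rank state, $Z_i$ a positive definite operator and $D_i$ a contraction, all on $A_iC_i$. Put $G_i=G_{\eta_i}$ and $m=\prod_im_i(D_i^\dagger Z_iD_i)$. Then
\begin{align}\label{eq_two}
  \|\Psi(T)\|_{(\tau)}^2\leqslant m^r\qquad\text{for}\qquad T_i=G_i^{-r/2}Z_i^{r/2}D_i\ .
\end{align}
\end{claim}

The proof has two stages. First take arbitrary unitaries $U_i$ on $A_iC_i$ and consider
\begin{align*}
  T_i(z)=K_{\eta_i}(z)\,U_i\,Z_i^{(1-z)/2}D_i\ .
\end{align*}
For $z=\ii t$ we have $T_i(z)^\dagger T_i(z)=D_i^\dagger Z_iD_i$, so $\|\Psi(T(z))\|^2\leqslant m$ by~\eqref{eq_end0}. For $z=1+\ii t$ we have $T_i(z)T_i(z)^\dagger\leqslant K_{\eta_i}(z)K_{\eta_i}(z)^\dagger$, so $\|\Psi(T(z))\|_{(1)}\leqslant1$ by~\eqref{eq_K} and~\eqref{eq_end1}. Lemma~\ref{lem_interp} gives $\|\Psi(T(\theta))\|_{(\theta)}^2\leqslant m^{1-\theta}$. By~\eqref{eq_K} and the polar decomposition, $K_{\eta_i}(\theta)$ is $G_i^{-1/2}$ times a unitary. We conclude that, for all unitaries $U_i$,
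\begin{align}\label{eq_stage1}
  \|\Psi(T)\|_{(\theta)}^2\leqslant m^{1-\theta}\qquad\text{for}\qquad T_i=G_i^{-1/2}\,U_i\,Z_i^{(1-\theta)/2}D_i\ .
\end{align}
For the second stage, consider
\begin{align*}
  T_i'(z)=G_i^{-z/2}\,Z_i^{(1-\theta z)/2}D_i\ .
\end{align*}
For $z=\ii t$ we again have $\|\Psi(T'(z))\|^2\leqslant m$. For $z=1+\ii t$, the operators $T_i'(z)$ have the form in~\eqref{eq_stage1}, with $U_i=G_i^{-\ii t/2}Z_i^{-\ii\theta t/2}$. Lemma~\ref{lem_interp} with $s=\theta$ gives
\begin{align*}
  \|\Psi(T'(r))\|_{(r\theta)}^2\leqslant m^{1-r}\,m^{r(1-\theta)}=m^{1-r\theta}\ .
\end{align*}
Since $r\theta=\tau$ and $1-r\theta=r$, this is~\eqref{eq_two}.

We now turn to the four statements. Let $\delta>0$.

(a) Put $D_i=w_i^{1/2}$, which is a contraction. For a purified attack, \eqref{eq_dual} gives $N_{-\theta}(A_i|C_i)_{D_i\nu D_i}=N_\theta(A_i|E)_{\nu^{w_i}}$. Theorem~\ref{thm_var}(ii), applied to $D_i\cS_iD_i$, thus provides $\eta_i$ with
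\begin{align}\label{eq_choice}
  m_i(D_iG_iD_i)\leqslant\sup_{\nu\in\Sigma_i}N_\theta(A_i|E)_{\nu^{w_i}}+\delta\ .
\end{align}
Apply Claim~\ref{claim_two} with $Z_i=G_i$. Then $T_i=w_i^{1/2}$, and (a) follows as $\delta\to0$.

(b) Let $\Pi_x$ be the projector onto the value $x$ of $X_i$. For $\nu\in\cS_i$, put $\bar\nu=\sum_xw_i(x)^{1+\theta}\,\Pi_x\nu\Pi_x$. If $\nu$ comes from a purified attack, then $\bar\nu$ is purified by $E$ together with a copy of $X_i$. By~\eqref{eq_dual},
\begin{align*}
  N_{-\theta}(A_i|C_i)_{\bar\nu}\leqslant\sum_xn_x\ ,\qquad\text{where}\quad n_x=w_i(x)^{1+\theta}N_\theta(A_i|E)_{\nu_{A_iE,x}}\ .
\end{align*}
Here we have bounded the infimum in $N_\theta$ by using states $\bigoplus_xp_x\sigma_x$ with $p_x$ approaching $n_x/\sum_yn_y$. Apply the block diagonal version of Theorem~\ref{thm_var}(ii) to the set of all $\bar\nu$. It provides a $G_i$ that commutes with all $\Pi_x$ and satisfies $m_i(G_iw_i^{1+\theta})\leqslant\sup_\nu\sum_xn_x+\delta$. Now use Claim~\ref{claim_two} with $Z_i=G_iw_i^{1+\theta}$ and $D_i=\id$. Again $T_i=w_i^{1/2}$, and (b) follows.

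(c) Choose $\eta_i$ as in~\eqref{eq_choice}; this choice did not use $w_i\leqslant1$. As $S_i$ is trivial, operators on $A_iC_i$ commute with $W$. Theorem~\ref{thm_var}(i) for $\eta=\bigotimes_i\eta_i$, followed by~\eqref{eq_end0}, gives
\begin{align*}
  N_\theta(A_1^n|E)_{\rho^w}\leqslant\bigl\|\Psi\bigl((G_i^{1/2}D_i)_i\bigr)\bigr\|^2\leqslant\prod_im_i(D_iG_iD_i)\ .
\end{align*}

(d) Apply Theorem~\ref{thm_var}(ii) to the set of operators $\nu^{w_i}_{A_iB_i}$. It provides $G_i$ on $A_iB_i$ with $m_i(G_i\otimes w_i)\leqslant\sup_\nu N_{-\theta}(A_i|B_i)_{\nu^{w_i}}+\delta$. Operators on $A_iB_iX_i$ always commute with $W$. Hence, by Theorem~\ref{thm_var}(i) and~\eqref{eq_end0},
\[
  N_{-\theta}(A_1^n|B_1^n)_{\rho^w}\leqslant\tr\Bigl(\rho^w_{A_1^nB_1^n}\bigotimes_iG_i\Bigr)\leqslant\prod_im_i(G_i\otimes w_i)\ . \qedhere
\]
\end{proof}

It remains to pass from R\'enyi entropies to smooth and von Neumann entropies. We follow the scheme of~\cite{TCR09,DFR20}, using a single-session estimate that is proved in Appendix~\ref{app_cont}.

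\begin{proof}[Proof of Theorem~\ref{thm_main}]
Put $L=\log(1+2d)$, $V=L+\Delta/2$ and $\ell=1-2\log(\eps\rho[\Omega])$, so that $c=2V\sqrt\ell$.

Suppose first that $\sqrt{\ell/n}>(\log d)/L$, which includes the case $d=1$. A min-tradeoff function satisfies $f(\nu_{X_i})\leqslant\log d$ on $\Sigma_i$. For $\lambda>0$, inequality~\eqref{eq_end0} with $T_i=e^{\lambda f(X_i)/2}$ and Hoeffding's lemma give
\begin{align*}
  \rho[\Omega]\,e^{\lambda nh}\leqslant e^{n\lambda\log d+n\lambda^2\Delta^2/8}\ .
\end{align*}
Optimising over $\lambda$ yields $nh\leqslant n\log d+\Delta\sqrt{n\ell}$. Since $2L\sqrt{n\ell}>2n\log d$, the right hand side of~\eqref{eq_min} is smaller than $-n\log d$, and~\eqref{eq_min} holds trivially. The same argument with $-f$ in place of $f$ shows that the right hand side of~\eqref{eq_max} exceeds $n\log d$.

In the remaining case $d\geqslant2$, and we choose $\theta=\sqrt{\ell/n}\,/V$. Then
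\begin{align*}
  \theta\leqslant\frac{\theta V}L\leqslant\frac{\log d}{L^2}\leqslant\frac{L-1}{L^2}\leqslant\frac14\ ,
\end{align*}
so Lemma~\ref{lem_single} applies.

For~\eqref{eq_min}, let $f_*=\max_xf(x)$ and $w_i(x)=2^{\tau(f(x)-f_*)}\leqslant1$. For $\nu\in\Sigma_i$ with $\nu_{X_i}=q$, Lemma~\ref{lem_single} and the tradeoff property give
\begin{align*}
  \log N_\theta(A_i|E)_{\nu^{w_i}}
  &\leqslant-\theta f(q)+\tau\bigl(f(q)-f_*\bigr)+0.78\,\theta^2V^2\\
  &=-\theta f_*+(\theta-\tau)\bigl(f_*-f(q)\bigr)+0.78\,\theta^2V^2
  \ \leqslant\ -\theta f_*+\theta^2V^2\ .
\end{align*}
In the last step we used $\theta-\tau\leqslant\theta^2$ and $\Delta\leqslant V^2/(2L)\leqslant0.22\,V^2$. Because $f$ is affine, $\rho^w\geqslant2^{\tau n(h-f_*)}\rho[\Omega]\,\rho_{|\Omega}$ on $A_1^nE$. Inserting both bounds into Proposition~\ref{prop_renyi}(a), we find
\begin{align*}
  H^\uparrow_{1+\theta}(A_1^n|E)_{\rho_{|\Omega}}\geqslant nh-n\theta V^2-\frac{1+\theta}\theta\log\frac1{\rho[\Omega]}\ .
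\end{align*}
By~\eqref{eq_smooth}, the smooth min-entropy is larger than $nh-n\theta V^2-\ell/\theta=nh-c\sqrt n$.

For~\eqref{eq_max}, take $w_i(x)=2^{-\theta f(x)}$. Lemma~\ref{lem_single} gives $\log N_{-\theta}(A_i|B_i)_{\nu^{w_i}}\leqslant\theta^2V^2$, and we have $\rho^w\geqslant2^{-\theta nh}\rho[\Omega]\,\rho_{|\Omega}$ on $A_1^nB_1^n$. By Proposition~\ref{prop_renyi}(d),
\begin{align*}
  H^\uparrow_{\frac1{1+\theta}}(A_1^n|B_1^n)_{\rho_{|\Omega}}\leqslant nh+n\theta V^2+\frac1\theta\log\frac1{\rho[\Omega]}\ .
\end{align*}
Apply~\eqref{eq_smooth} with $\alpha=\frac1{1-\theta}\in[1+\theta,2]$ to a purification, and use the two duality relations. This shows that $H_{\max}^\eps<H^\uparrow_{1/(1+\theta)}+\log(2/\eps^2)/\theta$, and~\eqref{eq_max} follows.
\end{proof}

Without weights, Proposition~\ref{prop_renyi} takes a particularly simple form.

\begin{corollary}\label{cor_renyi}
If the memory is secret and $\alpha\in(1,2)$, then
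\begin{align}\label{eq_renyimem}
  H_\alpha(A_1^n|E)_\rho\geqslant\sum_i\inf_{\nu\in\Sigma_i}H^\uparrow_{\frac1{2-\alpha}}(A_i|E)_\nu\ .
\end{align}
If all $S_i$ are trivial and $\alpha\in(1,\infty)$, then
\begin{align}\label{eq_additive}
  \inf_\cW H^\uparrow_\alpha(A_1^n|E)_\rho=\sum_i\inf_{\nu\in\Sigma_i}H^\uparrow_\alpha(A_i|E)_\nu\ .
\end{align}
\end{corollary}

\begin{proof}
Use part (a) with $\theta=\alpha-1$ and $\sigma=\rho_E$, and part (c) with $\theta=1-1/\alpha$. Equality in~\eqref{eq_additive} is approached by independent attacks, since $H^\uparrow_\alpha$ is additive on product states~\cite{Tom16}.
\end{proof}

The order $\frac1{2-\alpha}$ in~\eqref{eq_renyimem} is the one that appears in the sequential chain rule of~\cite{MFSR24}. Equation~\eqref{eq_additive} extends the additivity results of~\cite{AT25,FKRV25} to interactive sessions and arbitrary networks.

\section{Applications}\label{sec_app}

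We first give a criterion for Definition~\ref{def_secret}. Consider a circuit that calls the steps of the sessions in a fixed interleaved order and that consists of two parts, Eve and the memory. Eve receives all outgoing messages and holds $E$ at the end. The memory receives all registers $S_i$. Each incoming message has one component supplied by Eve and one supplied by the memory. Eve may prepare the memory and send systems to it, but the memory sends nothing to Eve.

\begin{lemma}\label{lem_secret}
If each channel $\tr_{S_iA_iB_iX_i}\circ\cM_i$ factors through the partial trace over the components supplied by the memory, then the memory of such a circuit is secret.
\end{lemma}

\begin{proof}
Number the sessions in the order of their last steps, and let $\cN_i$ be as in Definition~\ref{def_secret}. The register $S_n$ cannot affect $E$. So the state of $E$ depends on $\cN_n$ only through $\tr_{S_n}\circ\cN_n$. This channel is fixed, and it discards everything it reads from the memory. Once it is substituted for $\cN_n$, the register $S_{n-1}$ cannot affect $E$ either, since only steps of session $n$ come after it. Continuing backwards, we replace every $\cN_i$ by $\tr_{S_iA_iB_iX_i}\circ\cM_i$.
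\end{proof}

\subsection{Secret memory together with marginal constraints}

The next statement contains the process model of~\cite{MFSR24} (trivial $Y_i$) and that of~\cite{AT25} (trivial $R_i$).

\begin{corollary}\label{cor_both}
For $i=1,\dots,n$, let $\sigma_i$ be a state on $Y_i$, and let $\cM_i'$ be a channel from $Y_iR_{i-1}E_{i-1}$ to $A_iX_iR_iE_i$ with $X_i$ classical. Suppose that
\begin{align}\label{eq_ns}
  \tr_{A_iX_iR_i}\circ\cM_i'=\cR_i\circ\tr_{R_{i-1}}
\end{align}
for some channel $\cR_i$ from $Y_iE_{i-1}$ to $E_i$. Let $\rho=\cM_n'\circ\dots\circ\cM_1'(\omega_{Y_1^nR_0E_0})$, where $\omega_{Y_1^n}=\sigma_1\otimes\dots\otimes\sigma_n$. Let $f$ be affine, with $f(\nu_{X_i})\leqslant H(A_i|E_i\tilde E)_\nu$ for all $i$ and all states $\nu=\cM_i'(\omega'_{Y_iR_{i-1}E_{i-1}\tilde E})$ such that $\omega'_{Y_i}=\sigma_i$. Then, for $h$, $\eps$, $\Omega$ and $c$ as in~\eqref{eq_min},
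\begin{align*}
  H_{\min}^\eps(A_1^n|E_n)_{\rho_{|\Omega}}>nh-c\sqrt n\ .
\end{align*}
\end{corollary}

\begin{proof}
Define sessions with two steps. In the first, session $i$ prepares a purification of $\sigma_i$ on $Y_iY_i'$ and sends $Y_i'$. In the second, it receives $R_{i-1}E_{i-1}$, applies $\cM_i'$, sends $E_i$, and writes $S_i=R_i$ to the memory.

In the network, Eve first collects all $Y_i'$. They purify $\omega_{Y_1^n}$, so there is a channel from $Y_1'\cdots Y_n'$ to $R_0E_0$ that produces $\omega$. She applies it and hands $R_0$ to the memory. The second steps are then run in order, which generates $\rho$. By~\eqref{eq_ns} and Lemma~\ref{lem_secret}, the memory is secret.

A stand-alone attack cannot change the marginal on $Y_i$. It therefore produces one of the states $\nu$ in the statement, up to processing of $E_i\tilde E$. Hence $f$ is a min-tradeoff function, and Theorem~\ref{thm_main} applies.
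\end{proof}

\subsection{Sample application: untrusted receivers and overlapping rounds}

Consider a protocol with rounds of the following form. Alice draws a random value $U_i$ and sends a known state that depends on it. Bob draws a random setting $Y_i$ and enters it, together with the system he receives, into an uncharacterised device, which returns an outcome $Z_i$. They then announce a function of $(U_i,Y_i)$, for instance their bases. The raw key $A_i$ and the test result $X_i$ are functions of $(U_i,Y_i,Z_i)$. The device has a quantum memory of any finite dimension. It may be entangled with Eve, but it cannot send anything to her.

Each round is a session with two steps, and $S_i$ is the state of the device after the measurement. The outgoing messages do not depend on the device. By Lemma~\ref{lem_secret}, the memory is thus secret for every fixed interleaving of emissions and detections, including the one in which all signals are emitted first.

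In a stand-alone attack, the previous state of the device is just one more system that Eve supplies. Therefore any affine lower bound $f$ on $H(A|E)$ that is valid for a single signal and a memoryless uncharacterised device is a min-tradeoff function. Theorem~\ref{thm_main} gives $H_{\min}^\eps(A_1^n|E)_{\rho_{|\Omega}}>nh-c\sqrt n$, and $c$ does not depend on the number of signals in transit. Here $E$ is Eve's information at the end of the quantum phase. Information disclosed afterwards, for testing and error correction, has to be subtracted as usual.

The argument is unchanged if trusted devices send a signal back and forth several times before Bob's device measures it. The session then has more steps, and $f$ must be valid for interactive attacks on one such session.

\subsection{Sample application: rounds without a causal order}

In a device-independent protocol, a round is a session with one step. It reads the state $I_i$ of the devices, draws classical settings $O_i$ from a fixed distribution, runs the devices, announces $O_i$, and writes their new state to $S_i$.

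Suppose that the systems $I_i$ and $S_i$ are connected by an arbitrary process matrix, such as a quantum switch. The process acts on an initial register that may be entangled with Eve's system $E_0$, and its final output is discarded. Eve also records the settings, so $E=E_0O_1^n$.

Let $\cN_i$ be as in Definition~\ref{def_secret}. The probability of each value of $O_i$ is the same for all inputs, so conditioned on this value $\cN_i$ is a channel from $I_i$ to $S_i$. The process turns these channels into a channel on the initial register, which leaves the state of $E_0$ unchanged. The memory is thus secret. The stand-alone attacks are those of the sequential setting, so~\eqref{eq_min} holds with the same tradeoff functions.

\section{Conclusions}\label{sec_concl}

Entropy accumulation does not rely on an ordering of the rounds. It suffices that the surroundings of the rounds yield normalised probabilities, and that a memory written at the end of each round does not signal to the adversary. The analysis of a concurrent execution then reduces to that of one session.

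The result has limitations. We have not optimised the constant $c$. When tests are rare, $\Delta$ is large, and one should work directly with Proposition~\ref{prop_renyi}, as is done for sequential processes in~\cite{DF19,AHT25}. For sequential Markov processes, the chain rules of~\cite{DFR20,WBF26} avoid the change of order in~\eqref{eq_renyimem} and can be slightly sharper. Finally, a session may write to the secret memory only in its last step. An earlier write can always be declared an outgoing message, but it is then available to Eve in the single-session analysis. Appendix~\ref{app_necessity} shows that it cannot be treated as secret. In particular, the theorem does not cover device-independent protocols in which the devices receive all their inputs at once, and it would be interesting to determine the rate in that setting.

\begin{appendices}

\section{R\'enyi entropies of order close to one}\label{app_cont}

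Let $d\geqslant\max(2,\dim A)$ and $L=\log(1+2d)$. The first lemma sharpens the constant in~\cite[Lemma~B.9]{DFR20}. Its proof is a variant of the argument of~\cite{TCR09}.

\begin{lemma}\label{lem_cont}
For any state $\nu_{AE}$ and $0<u\leqslant(L-1)/L^2$,
\begin{align*}
  H^\uparrow_{\frac1{1-u}}(A|E)_\nu\geqslant H(A|E)_\nu-0.78\,uL^2\qquad\text{and}\qquad
  H^\uparrow_{\frac1{1+u}}(A|E)_\nu\leqslant H(A|E)_\nu+0.78\,uL^2\ .
\end{align*}
\end{lemma}

\begin{proof}
The second inequality follows from the first by duality. Put $t=\frac u{1-u}$, so that $\frac1{1-u}=1+t$. The assumption implies $t\leqslant\frac43u$ and $t\leqslant1/L<\frac12$.

Let $(\lambda_j,e_j)$ and $(\mu_k,e_k')$ be the eigenvalues and eigenvectors of $\nu_{AE}$ and $\id_A\otimes\nu_E$. Let $Y$ be the random variable that equals $\ln(\lambda_j/\mu_k)$ with probability $\lambda_j|\langle e_j|e_k'\rangle|^2$. Then $\mathbb E\,Y=-H(A|E)\ln2$ and $\mathbb E\,e^{-Y}\leqslant d$. Moreover $\mathbb E\,e^Y=\tr(\nu_{AE}^2\nu_E^{-1})\leqslant d$, because $\nu_{AE}\leqslant d\,\id_A\otimes\nu_E$. The sandwiched R\'enyi divergence is at most the Petz divergence~\cite{Tom16}. With $\varphi(y)=e^y-1-y$, we therefore have
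\begin{align*}
  H^\uparrow_{1+t}(A|E)\geqslant-\frac{\ln\mathbb E\,e^{tY}}{t\ln2}\geqslant H(A|E)-\frac{\mathbb E\,\varphi(tY)}{t\ln2}\ .
\end{align*}

Let $Z=e^Y+e^{-Y}+2\geqslant4$. Then $\varphi(tY)\leqslant\varphi(t|Y|)\leqslant\varphi(t\ln Z)$. The function $z\mapsto\varphi(t\ln z)$ is increasing on $[4,\infty)$. It is also concave there, since its second derivative is $tz^{-2}(1-(1-t)z^t)$ and $(1-t)4^t\geqslant1$ for $t\leqslant\frac12$. Hence $\mathbb E\,\varphi(tY)\leqslant\varphi(t\ln(2d+2))$.

For $d\geqslant2$ we have $\ln(2d+2)\leqslant0.772\,L$, and $\varphi(y)\leqslant\frac23y^2$ for $0\leqslant y\leqslant0.772$. As $tL\leqslant1$, the error term is at most $\frac23(0.772)^2\,tL^2/\ln2\leqslant0.58\,tL^2\leqslant0.78\,uL^2$.
\end{proof}

\begin{lemma}\label{lem_single}
Let $\Delta\geqslant0$, $V=L+\Delta/2$ and $0<\theta V/L\leqslant(L-1)/L^2$. Let $w=2^g$, where $g:\cX\to\mathbb R$ takes values in an interval of length $\theta\Delta$. For any state $\nu_{AEX}$ that is classical on $X$, and for $s=\pm\theta$,
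\begin{align*}
  \log N_s(A|E)_{\nu^w}\leqslant-s\,H(A|E)_\nu+\sum_x\nu_X(x)g(x)+0.78\,\theta^2V^2\ .
\end{align*}
\end{lemma}

\begin{proof}
For $\Delta=0$ this is Lemma~\ref{lem_cont}. Otherwise, let $p=L/V<1$, let $\psi$ purify $\nu_{AEX}$, and fix a full-rank state $\sigma_E$. Apply Lemma~\ref{lem_interp} to $\psi(z)=w^{(1-z)/(2-2p)}\psi$, with $r=p$ and with $s/p$ in place of $s$. Imaginary powers of $w$ are unitaries on $X$, so they do not change the marginal on $AE$. After optimising over $\sigma$, we obtain
\begin{align*}
  N_s(A|E)_{\nu^w}\leqslant\Bigl(\sum_x\nu_X(x)\,2^{g(x)/(1-p)}\Bigr)^{1-p}N_{s/p}(A|E)_\nu^{\,p}\ .
\end{align*}
By Hoeffding's lemma and $1-p=\Delta/(2V)$, the logarithm of the first factor is at most $\sum_x\nu_X(x)g(x)+\frac{\ln2}4\theta^2V\Delta$. By Lemma~\ref{lem_cont} with $u=\theta/p$, the logarithm of the second is at most $-sH(A|E)_\nu+0.78\,\theta^2VL$. The two error terms add up to at most $0.78\,\theta^2V^2$.
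\end{proof}

\section{Recovering the original theorem}\label{app_markov}

In~\cite[Theorem~4.4]{DFR20}, channels $\cM_i$ from $R_{i-1}$ to $X_iA_iB_iR_i$ are applied in sequence to a state on $R_0E$. The value $X_i$ can be read from $A_iB_i$ without disturbance, and the final state obeys the Markov conditions $A_1^{i-1}\leftrightarrow B_1^{i-1}E\leftrightarrow B_i$. The tradeoff functions bound $H(A_i|B_iR)$ for all inputs on $R_{i-1}R$, where $R$ is a reference system whose dimension may be taken arbitrary~\cite[Remark~4.2]{DFR20}.

The bound on $H_{\max}^\eps(A_1^n|B_1^nE)$ follows from~\eqref{eq_max}. We regard $\cM_i$ as a session with one step, with $I_i=R_{i-1}$ and $S_i=R_i$, and note that conditioning on $E$ cannot increase the smooth max-entropy.

For the min-entropy, it is observed in~\cite{MFSR24} that the Markov conditions yield~\eqref{eq_ns} on the states that actually occur. The following lemma extends this to all inputs.

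\begin{lemma}\label{lem_markov}
Let $\psi_{DER}$ be a pure state, and let $\cB$ be a channel from $R$ to $B$ such that $\cB(\psi)$ is a Markov chain $D\leftrightarrow E\leftrightarrow B$. Then there are channels $\cP$ on $ER$ and $\cR$ from $E$ to $EB$ with $\cP(\psi)=\psi$ and $\cB\circ\cP=\cR\circ\tr_R$.
\end{lemma}

\begin{proof}
By~\cite{HJPW04}, there is a decomposition $E=\bigoplus_ja_j\otimes c_j$, with projectors $P_j$, such that $\cB(\psi)=\bigoplus_jq_j\,\rho_{Da_j}\otimes\rho_{c_jB}$. For an operator $\omega$ on $ER$, put
\begin{align*}
  \Gamma_j(\omega)=\tr_{c_jR}(P_j\omega P_j)\qquad\text{and}\qquad\Lambda(\omega)=\bigoplus_j\Gamma_j(\omega)\otimes\rho_{c_jB}\ .
\end{align*}
Then $\Lambda(\psi)=\cB(\psi)$. Both $\Lambda$ and $\cB$ commute with left and right multiplication by the algebra $\mathfrak a$ of operators $\bigoplus_jy_j\otimes\id_{c_j}$. They therefore agree on all operators supported on the subspace $\cG\subseteq E\otimes R$ spanned by the vectors $y\,\bra e_D\ket\psi$, where $y\in\mathfrak a$ and $e\in D$.

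This subspace is invariant under $\mathfrak a$. So it has the form $\cG=\bigoplus_ja_j\otimes g_j$ with $g_j\subseteq c_j\otimes R$, and $g_j\neq0$ exactly if $q_j>0$. Let $\Pi$ project onto $\cG$, choose unit vectors $\chi_j\in g_j$, and define the channel
\begin{align*}
  \cP(\omega)=\Pi\omega\Pi+\sum_{j:\,q_j>0}\Gamma_j(\Pi^\perp\omega\Pi^\perp)\otimes\proj{\chi_j}+\sum_{j:\,q_j=0}\tr\bigl(\Gamma_j(\omega)\bigr)\,\psi_{ER}\ .
\end{align*}
It fixes $\psi$, and its outputs are supported on $\cG$. Since $\Gamma_j(\omega)=\Gamma_j(\Pi\omega\Pi)+\Gamma_j(\Pi^\perp\omega\Pi^\perp)$, we get
\begin{align*}
  \cB(\cP(\omega))=\Lambda(\cP(\omega))=\sum_{j:\,q_j>0}\Gamma_j(\omega)\otimes\rho_{c_jB}+\sum_{j:\,q_j=0}\tr\bigl(\Gamma_j(\omega)\bigr)\,\Lambda(\psi_{ER})\ .
\end{align*}
The right hand side is a channel applied to $\tr_R\,\omega$.
\end{proof}

Purify the initial state with a system $F_0$. Let $\mathcal V_i$ be a Stinespring dilation, with environment $F_i$, of $\cM_i$ followed by copying $X_i$ to a register $X_i'$. After $i$ steps we have a pure state $\psi^i$ on $D_i=A_1^iX_1^iX_1'\cdots X_i'$, $E_i=B_1^iE$ and $\hat R_i=R_iF_0^i$. The registers $X_j$ and $X_j'$ with $j<i$ can be generated from $A_1^{i-1}E_{i-1}$ without disturbance. Hence the Markov condition extends to $D_{i-1}\leftrightarrow E_{i-1}\leftrightarrow B_i$.

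Lemma~\ref{lem_markov} now provides a channel $\cP_i$ on $E_{i-1}\hat R_{i-1}$ that fixes $\psi^{i-1}$, such that $\cM_i'=\tr_{X_i'}\circ\mathcal V_i\circ\cP_i$ satisfies~\eqref{eq_ns} with memory $\hat R_i$ and trivial $Y_i$. These channels generate the original state on $A_1^nX_1^nB_1^nE$. For any input, the output of $\cM_i'$ on $A_iX_iE_i\tilde E$ is an output of $\cM_i$ with reference system $E_{i-1}\tilde E$. So every min-tradeoff function in the sense of~\cite{DFR20} meets the hypothesis of Corollary~\ref{cor_both}, which gives the bound on $H_{\min}^\eps(A_1^n|B_1^nE)$.

\section{Necessity of writing to the memory at the end}\label{app_necessity}

Suppose that we allowed a session to write to the secret memory before its last step. In a stand-alone attack, the memory would then be an arbitrary device that shares a state with $E$, receives what is written, and supplies what is read later. We show that~\eqref{eq_informal} fails in this model, even classically.

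In its first step, the session draws $U\in\{0,1,*\}$ with probabilities $\frac14,\frac14,\frac12$ and writes it to the memory. In its second step, it reads a bit $Z$ from the memory. It outputs $A=Z$ if $U=*$, and $A=U$ otherwise. No messages are sent to Eve.

In a stand-alone attack, let $Z_*$ be the answer of the memory to $U=*$. With probability $\frac12$ the output is $Z_*$, and otherwise it is a uniform bit independent of $E$. The state on $AE$ is thus obtained from the state on $Z_*E$ by flipping the bit with probability $\frac14$. By strong subadditivity, $H(A|E)$ is at least the binary entropy of $\frac14$, which exceeds $0.81$.

Now run all $n$ first steps before any second step, with $E$ trivial. Fix a small $\delta>0$, and give the memory a list of $\lceil2^{n(1/2+\delta)}\rceil$ independent uniformly random strings in $\{0,1\}^n$. With probability tending to one, at most $n(1+\delta)/2$ of the $U_i$ differ from $*$. In that case some string in the list agrees with all of these, except with probability at most $\exp(-2^{n\delta/2})$. The memory answers with such a string, and $A_1^n$ is then equal to it. Hence there is a fixed list that contains $A_1^n$ with probability $1-o(1)$. For every fixed $\eps\in(0,1)$, it follows that
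\begin{align*}
  H_{\min}^\eps(A_1^n)\leqslant n\bigl(\tfrac12+\delta\bigr)+O(1)\ ,
\end{align*}
which is smaller than the sum of the single-session entropies by a term linear in $n$.

\end{appendices}

\end{document}
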